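\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\bar}{\overline}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{index}
\DeclareMathOperator{\supp}{supp}

\title{On Learnable Components of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Demichelis and Ritzberger showed that a component of Nash equilibria can be asymptotically stable under a myopic adjustment dynamic only if its index equals its Euler characteristic. I prove the converse for every $m$-by-$n$ game with $m+n\geq 7$ that is not a weighted potential game and in which each player's matrix of payoff differences has rank at least two. No other genericity is assumed, and neither of the last two conditions can be dropped. The converse also holds for single-population matrix games with at least five strategies, no potential, and payoff differences of rank at least three.
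\end{abstract}

\section{Introduction}

\citet{Swinkels1993} studied the sets of strategies that can be asymptotically stable when each player adjusts in some direction that raises his current payoff. Sets are needed because equilibria often come in continua. For example, take $\lambda\geq 0$ in the game

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & 1 & 2 & 3 & 4 \\ \hline
1 & $(-\lambda,-1)$ & $(0,0)$ & $(0,0)$ & $(-1,0)$ \\ \hline
2 & $(0,0)$ & $(-\lambda,-1)$ & $(0,0)$ & $(-1,0)$ \\ \hline
3 & $(0,0)$ & $(0,0)$ & $(-\lambda,-1)$ & $(-1,0)$ \\ \hline
4 & $(0,-1)$ & $(0,-1)$ & $(0,-1)$ & $(0,0)$ \\ \hline
\end{tabular}
\end{center}

The Nash equilibria form two components. One is the strict equilibrium $(4,4)$. The other is a hexagon, on which the players mix over disjoint subsets of $\{1,2,3\}$. Following \citet{Hofbauer2003}, call a component \emph{learnable} if some myopic adjustment dynamic makes it asymptotically stable. Every strategy used in the hexagon is weakly dominated, so one might guess that the hexagon is not learnable. We will see that this guess is right for $\lambda=0$ and $\lambda=1$, and wrong for every other $\lambda$.

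\citet{DR2003} found a necessary condition: the index of a learnable component equals its Euler characteristic. For a single equilibrium this says that the index is $+1$. \citet{Hofbauer2003} announced that index $+1$ is also sufficient in generic two-player normal-form games, and \citet{Du2026} proved this for generic symmetric games by constructing a stable linear dynamic. That argument needs a regular equilibrium. It does not reach the continua produced by unreached information sets, which are the main concern of the refinement literature. For such components the index is known to characterize several kinds of robustness to payoff perturbations; see \citet{PP2025}, and \citet{GLP2023} for the related notion of sustainability. I am not aware of an earlier converse to the dynamic condition for components.

In this paper I prove that converse. It holds in every $m$-by-$n$ game with $m+n\geq7$, unless the game has a weighted potential or some player's payoff differences have rank at most one. The game above shows that both exceptions are real. The component may have any shape and may lie on the boundary of the strategy space. There is a parallel result in Du's single-population model, with its own size and rank conditions. So, outside these exceptions, one integer equation captures everything that myopia implies about which components can be stable. In particular, in generic two-player extensive-form games whose tree meets a size and rank condition, an equilibrium outcome is learnable exactly when its index is $+1$.

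The proof does not linearize. It starts from a dynamic that is stable but not myopic, and makes it myopic by a change of coordinates. The index condition supplies a homotopy, which is then realized by a sequence of small, fast oscillations. This scheme comes from \citet{Nash1954} and \citet{Gromov1986}. The oscillations adapt the return method of \citet{Coron1992} and the nonsingular controls of \citet{Sontag1992}. They play the role that rotations play in \citet{Du2026}.

\section{Model and result}\label{sec:model}

We treat two models together. Let $\Delta_n$ be the simplex in $\R^n$ and $T_n=\{v\in\R^n:\sum_k v_k=0\}$. In a \emph{bimatrix game} $(A,B)$ of size $m$-by-$n$ there are $p=2$ populations, and a state is $z=(x,y)\in X=\Delta_m\times\Delta_n$. In a \emph{symmetric game} $A$ of size $n$-by-$n$ there is $p=1$ population, a state is $z=x\in X=\Delta_n$, and equilibrium means symmetric Nash equilibrium. Let $T$ be the tangent space of $X$ and $d$ its dimension. The \emph{gain} of population $i$ from a movement at $z$ is a linear function $\omega^i_z$ on $T$:
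\[
\omega^1_z(v,w)=v'Ay,\qquad \omega^2_z(v,w)=x'Bw
\]
in a bimatrix game, and $\omega^1_z(v)=v'Ax$ in a symmetric game.

A \emph{dynamic} is a Lipschitz map $f:X\to T$ with $f_k(z)\geq0$ whenever $z_k=0$. The state evolves by $dz/dt=f(z)$. It is a \emph{myopic adjustment dynamic} if it vanishes at every equilibrium and $\omega^i_z(f(z))\geq0$ for every $z$ and each $i$ separately. We call $f$ \emph{strict} at $z$ if each population that is playing a best reply stands still and each other population has a positive gain. A dynamic that is strict everywhere is a myopic adjustment dynamic whose rest points are exactly the equilibria.

The equilibria form finitely many connected components, each compact and semialgebraic. A component $C$ is \emph{asymptotically stable} if each neighborhood $U$ of $C$ contains a neighborhood from which all trajectories stay in $U$ and approach the set $C$. It is \emph{learnable} if this holds for some myopic adjustment dynamic. We write $\chi(C)$ for its Euler characteristic and $\ind(C)$ for its fixed point index under Nash's map. The indices of the components sum to $+1$; see \citet{Ritzberger1994} and \citet{McLennan2018}.

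Let $r_i$ be the dimension of the span of $\{\omega^i_z:z\in X\}$. Thus $r_1$ is the rank of the matrix of payoff differences $(A_{k,l}-A_{1,l})$, and $r_2$ is the rank of $(B_{k,l}-B_{k,1})$. Let $\bar A$ and $\bar B$ be the bilinear forms $v'Aw$ and $v'Bw$ on $T_m\times T_n$, with $m=n$ in the symmetric model. A bimatrix game is a \emph{weighted potential game} if $\bar A=\kappa\bar B$ for some $\kappa>0$. A symmetric game is a \emph{potential game} if $\bar A$ is symmetric.

\begin{theorem}\label{thm:main}
Consider either
\begin{enumerate}
\item[(a)] a bimatrix game with $m+n\geq7$ and $r_1,r_2\geq2$ that is not a weighted potential game, or
\item[(b)] a symmetric game with $n\geq5$ and $r_1\geq3$ that is not a potential game.
\end{enumerate}
Then a component $C$ is learnable if and only if $\ind(C)=\chi(C)$. Moreover, there is one $C^\infty$ dynamic, strict everywhere, under which all such components are asymptotically stable.
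\end{theorem}

Return to the game in the introduction. The strict equilibrium has index $+1$, so the hexagon has index $0$, which is also its Euler characteristic. We have
\[
\bar A(v,w)=v_4w_4-\lambda\sum_{k\leq3}v_kw_k,\qquad \bar B(v,w)=v_4w_4-\sum_{k\leq3}v_kw_k.
\]
If $\lambda\notin\{0,1\}$, these forms are not proportional and $r_1=r_2=3$, so the hexagon is learnable. If $\lambda=1$, only the hypothesis about potentials fails. The function $x_4y_4-\sum_{k\leq3}x_ky_k$ then never decreases under a myopic adjustment dynamic. It is zero on the hexagon and positive at states arbitrarily close to it, so the hexagon is not learnable. If $\lambda=0$, only the hypothesis $r_1\geq2$ fails. The row player's gain is then $y_4\,dx_4/dt$, so by continuity $x_4$ never decreases, and again the hexagon is not learnable.

\begin{corollary}\label{cor:tree}
Fix a finite two-player game tree with perfect recall whose normal form has $m+n\geq7$. Suppose that $\bar A$ has rank at least two for some assignment of payoffs to the terminal nodes. Then for almost all payoffs, the components are the sets of equilibria that share an outcome distribution, and a component is learnable if and only if its index is $+1$.
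\end{corollary}

The corollary covers every signaling tree with at least two types, two messages and two responses to each message. It also covers every centipede tree with at least five decision nodes.\footnote{In a signaling tree, pay the sender 1 at (type 1, message 1, response 1) and at (type 2, message 2, response 1). In a centipede tree, pay player 1 the amount 1 when player 2 stops at his first or second move. With all other payoffs zero, $\bar A$ has rank two in both cases.} A component of nonzero index contains an equilibrium with a sequential outcome \citep{KM1986,DR2003}. So in a generic perfect-information game covered by the corollary, the backward induction component has index $+1$ and is the unique learnable component. Under the replicator dynamic, in contrast, the backward induction component can be unstable \citep{CS1998}.

The hypotheses of Theorem \ref{thm:main}(a) concern the whole game, including strategies that no equilibrium uses. They can therefore always be met by adding such strategies.

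\begin{corollary}\label{cor:dominated}
To any bimatrix game with $m,n\geq2$ one can add two strictly dominated strategies for each player so that a component $C$ of the original game is learnable in the enlarged game if and only if $\ind(C)=\chi(C)$.
\end{corollary}

I do not know whether the size conditions in Theorem \ref{thm:main}, or the rank condition in (b), are needed. Since $r_1,r_2\geq2$ forces $m,n\geq3$, the size condition in (a) excludes only 3-by-3 games. The dynamics we construct depend on the whole game, as the definition of learnability allows.

\section{A reformulation}\label{sec:reformulation}

Let $f$ be a dynamic that vanishes on a component $C$ and nowhere else near $C$. Since $f$ is Lipschitz, $f_k(z)\geq-Kz_k$ for some constant $K$. So $z\mapsto z+\epsilon f(z)$ maps $X$ into itself for small $\epsilon>0$. Write $\ind(f,C)$ for the fixed point index of this map at $C$. The next lemma gives the only if direction of Theorem \ref{thm:main}. It is due to \citet{DR2003}; we include the argument because we will use its two halves separately.

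\begin{lemma}\label{lem:index}
If $f$ is a myopic adjustment dynamic, then $\ind(f,C)=\ind(C)$. If $C$ is asymptotically stable under $f$, then $\ind(f,C)=\chi(C)$.
\end{lemma}

\begin{proof}
The displacement of Nash's map is strict everywhere. If $f$ is myopic, no convex combination of $f$ and this displacement vanishes near $C$ outside $C$. This proves the first claim.

For the second, let $\Phi_t$ be the semiflow of $f$. Take a compact polyhedral neighborhood $U$ of $C$, inside its basin, that deformation retracts onto $C$. No $\Phi_t$ with $t>0$ has a fixed point in $U\setminus C$, so the index of $\Phi_t$ at $C$ does not depend on $t$. For small $t$ it is $\ind(f,C)$, because $\Phi_t(z)=z+tf(z)+O(t^2)$. For large $t$, $\Phi_t$ maps $U$ into its interior and fixes $C$ pointwise, so the index is the Lefschetz number $\chi(C)$.
\end{proof}

Identify the affine hull of $X$ with $\R^d$, and regard $\omega_z$ as the $p$-by-$d$ matrix with rows $\omega^i_z$. For a diffeomorphism $\phi$ with Jacobian $D\phi$, let $(\phi^*\omega)_z=\omega_{\phi(z)}D\phi(z)$. If a vector field $g$ is carried by $\phi$ to $f$, so that $f(\phi(z))=D\phi(z)g(z)$, then
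\begin{equation}\label{eq:pullback}
\omega_{\phi(z)}\big(f(\phi(z))\big)=(\phi^*\omega)_z\big(g(z)\big).
\end{equation}
A change of coordinates preserves stability. So we look for a stable $g$, and for a $\phi$ that makes the right side of \eqref{eq:pullback} positive.

What can be achieved depends on the \emph{neutral directions} $N_z=\ker\omega_z$. We say that $N$ is \emph{bracket generating} at $z$ if the smooth vector fields with values in $N$, together with their iterated Lie brackets, span $\R^d$ at $z$. The following result is proved in Section \ref{sec:flex}.

\begin{proposition}\label{prop:flex}
Let $M\subset\R^d$ be bounded and open. Let $\omega$ be a $p$-by-$d$ matrix of polynomials with $d-p\geq3$. Suppose that, throughout $M$, $\omega$ has rank $p$ and $N=\ker\omega$ is bracket generating. Let $\Omega_s(z)$ be $p$-by-$d$ matrices of rank $p$, continuous in $(s,z)\in[0,1]\times M$, with $\Omega_0=\omega$, and with $\Omega_s=\omega$ outside a relatively closed set $F\subset M$. Then for every open $U$ with $F\subset U\subset M$ and every continuous $\epsilon:M\to(0,\infty)$, there is a $C^\infty$ diffeomorphism $\phi$ of $M$, equal to the identity outside $U$, such that
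\[
|\phi(z)-z|<\epsilon(z),\qquad |(\phi^*\omega)_z-\Omega_1(z)|<\epsilon(z)\qquad\text{for all }z\in M.
\]
\end{proposition}

For intuition, let the two players go around a small rectangle with neutral sides $v$ and $w$. They return to where they began, yet their gains add up to $-v'Aw$ and $v'Bw$. When both are positive, fast circling can pay for a slow drift in any direction. In a weighted potential game they are never both positive.

We now check the bracket condition. Let $X^\circ$ be the set of interior states at which every $\omega^i_z$ is nonzero, that is, at which no population plays a best reply. On $X^\circ$ the matrix $\omega$ has rank $p$.

\begin{lemma}\label{lem:bracket}
Assume (b), or assume (a) with $\bar A$ and $\bar B$ linearly independent. Then $N$ is bracket generating on $X^\circ\setminus Z$, where $Z$ is a union of at most two affine subspaces of codimension two. At each $z\in X^\circ$ on one of these subspaces, $N_z$ is its tangent space. In case (b), $Z$ is empty.
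\end{lemma}

\begin{proof}
We use the theorem of \citet{Nagano1966}: for a Lie algebra of analytic vector fields, through each point passes an analytic submanifold whose tangent spaces are the values of the algebra. So a point of $X^\circ$ where $N$ is not bracket generating lies on a submanifold $S$ of positive codimension whose tangent spaces contain $N$. A curve that starts in $S$ and moves in neutral directions stays in $S$ for a short time.

\emph{Case (b).} Here $S$ is a hypersurface with tangent spaces $N_z$, so $\omega_z\wedge d\omega=0$ for $z\in S$. The two-form $d\omega$ is constant, and it is nonzero because $\bar A$ is not symmetric. The covectors $\theta$ with $\theta\wedge d\omega=0$ therefore form a space of dimension at most two. As $r_1\geq3$, the states with $\omega_z\wedge d\omega=0$ lie in a hyperplane, and $S$ is open in it. On that hyperplane $\omega_z$ is then always a multiple of its normal. This gives $r_1\leq2$, a contradiction.

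\emph{Case (a).} Write $\alpha(y)$ for the covector $v\mapsto v'Ay$ on $T_m$ and $\beta(x)$ for $w\mapsto x'Bw$ on $T_n$. Then $N_z=\ker\alpha(y)\times\ker\beta(x)$. Call $z\in X^\circ$ \emph{flat} if $\bar A$ and $\bar B$ both vanish on this product. For a flat $z$ put $H_1=x+\ker\alpha(y)$ and $H_2=y+\ker\beta(x)$, and let $Z$ be the union of all these sets $H_1\times H_2$.

Flatness says that $\alpha$ maps the hyperplane $H_2$ into the line $\R\alpha(y)$, and that $\beta$ maps $H_1$ into $\R\beta(x)$. This gives the claim about tangent spaces. It also shows that $r_1=r_2=2$ and that $H_2$ and $H_1$ are the full preimages of these lines. Hence either line determines $H_1\times H_2$. Three different products would thus give pairwise independent $\alpha_1,\alpha_2,\alpha_3$ in a plane, and likewise $\beta_1,\beta_2,\beta_3$. Scale them so that $\alpha_3=\alpha_1+\alpha_2$ and $\beta_3=\beta_1+\beta_2$. A bilinear form vanishing on $\ker\alpha_j\times\ker\beta_j$ for $j=1,2$ is a combination of $\alpha_1\otimes\beta_2$ and $\alpha_2\otimes\beta_1$. The condition for $j=3$ makes it a multiple of their difference. Then $\bar A$ and $\bar B$ are dependent. So there are at most two products.

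Now suppose that $S$ passes through a point of $X^\circ\setminus Z$, and shrink $S$ to miss $Z$. If $S$ has codimension two, then $\omega^1$ and $\omega^2$ restrict to zero on $S$, and so do $d\omega^1$ and $d\omega^2$. This says that the points of $S$ are flat, a contradiction. So $S$ is a hypersurface, with a normal of the form $\mu_1\omega^1+\mu_2\omega^2$. If $\mu_2$ vanished on an open part of $S$, that part would locally be the product of a hypersurface of $x$'s and an open set of $y$'s. All $\alpha(y)$ would then be proportional, contradicting $r_1\geq2$. The same applies to $\mu_1$. Passing to an open part of $S$, and exchanging the players if necessary, we may assume that $\mu_1\mu_2\neq0$ and that $\bar B$ does not vanish on $\ker\alpha(y)\times\ker\beta(x)$.

For fixed $y$ the slice of $S$ is tangent to $\ker\alpha(y)$. So locally $S=\{x'Ay=c(y)\}$ for an analytic function $c$. If $(x,y)\in S$ and $w\in\ker\beta(x)$, then $(x,y+tw)\in S$ for small $t$, so $c(y+tw)$ is affine in $t$. Thus the Hessian of $c$ at $y$, as a quadratic form, vanishes on $\ker\beta(x)$. By our assumption on $\bar B$, this hyperplane takes infinitely many values as $x$ moves in the slice. Hence the Hessian is zero, and $c$ is affine.

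The $y$-part of the normal to $S$ is then the affine function $\gamma(x)=x'A-dc$, viewed as a covector on $T_n$. It is a multiple of $\beta(x)$ for an open set of $x$. Extend $\gamma$ and $\beta$ linearly to $\R^m$; then $\gamma\wedge\beta=0$ identically. If $\beta(x_1)$ and $\beta(x_2)$ are independent, evaluating at $x_1+x_2$ shows that the multiples at $x_1$ and $x_2$ agree. Since $r_2\geq2$, we get $\gamma=\kappa\beta$ for a constant $\kappa$. So $\bar A=\kappa\bar B$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $S_i$ be the set of pure strategies of population $i$, and let $\nu$ be the total number of pure strategies. For $k\in S_i$, let $e_k(z)$ be the payoff of $k$ minus the average payoff of population $i$, and let $e_k^+=\max(e_k,0)$. Let $\tau(t)=\exp(-1/t)$ for $t>0$ and $\tau(t)=0$ otherwise. Multiplying a player's payoffs by a positive constant changes neither the myopic adjustment dynamics nor, by Lemma \ref{lem:index}, the indices.

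\subsection{The zero-sum case}

Suppose that (a) holds and that $\bar A$ and $\bar B$ are linearly dependent. Both are nonzero because $r_1,r_2\geq2$. The game has no weighted potential, so after rescaling $\bar A=-\bar B$. Here the classical argument applies \citep{BvN1950,HS2009}. The dynamic $f_k=\tau(e_k)-z_k\sum_{l\in S_i}\tau(e_l)$, for $k\in S_i$, is smooth and strict. Along it,
\[
\frac{d}{dt}\sum_k\int_0^{e_k}\tau(s)\,ds=\dot x'(A+B)\dot y-\sum_i\omega^i(f)\sum_{k\in S_i}\tau(e_k).
\]
The first term is zero, so the derivative is negative out of equilibrium. The function being differentiated is nonnegative and vanishes exactly at the equilibria. So every component is asymptotically stable, and the theorem follows from Lemma \ref{lem:index}.

\subsection{The general case}

In all remaining cases Lemma \ref{lem:bracket} applies, and $d-p\geq3$. Scale the payoffs so that $|e_k|\leq1$. Fix a component $C$ with $\ind(C)=\chi(C)$.

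\medskip\noindent\emph{Step 1: the states outside $X^\circ$.} Proposition \ref{prop:flex} is of no use at these states, so we handle them by an explicit formula. For $k\in S_i$ define
\[
G_i=\sum_{l\in S_i}e_l\,\tau(e_l),\qquad w_k=\tau(e_k)+\frac{G_i}{2\nu},\qquad \bar w_i=\sum_{l\in S_i}w_l,\qquad b_k=w_k-\bar w_iz_k.
\]
Then $\omega^i(b)=\sum_{k\in S_i}w_ke_k\geq G_i/2$, so $b$ is a smooth dynamic that is strict everywhere. If population $i$ is not playing a best reply, then $w_k>0$ for all $k\in S_i$. Next let
\[
R_i=\sum_{k\in S_i}(e_k^+)^2,\qquad R=\sum_iR_i,\qquad H=2\nu^2-\sum_k\sqrt{z_k},\qquad V=RH.
\]
Note that $H>\nu^2$. The function $V$ is continuous and semialgebraic, it is $C^1$ in the interior of $X$, and it vanishes exactly at the equilibria. Out of equilibrium put
\[
\dot V=H\,dR(b)+\frac R2\sum_i\sum_{k\in S_i}\Big(\bar w_i\sqrt{z_k}-\frac{w_k}{\sqrt{z_k}}\Big).
\]
When $z_k=0$, we read $w_k/\sqrt{z_k}$ as $+\infty$ if $w_k>0$ and as $0$ if $w_k=0$. Then $\dot V$ is upper semicontinuous and equals $dV(b)$ in the interior. It bounds from above the upper right derivative of $V$ along any curve in $X$ with velocity $b$.

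We claim that $\dot V(z)<0$ at every non-equilibrium state $z\notin X^\circ$. If a population that is not playing a best reply has some $z_k=0$, then $\dot V=-\infty$. Otherwise $p=2$, and exactly one population $i$ is not playing a best reply. The other population $j$ stands still and has $R_j=0$ and $dR_j=0$. Let $e=\max_{k\in S_i}e_k$. Since $e\,\tau(e_k)\leq G_i$, we have $e\,\bar w_i\leq2\nu G_i$. Therefore
\[
dR(b)=-2\,\omega^i(b)\sum_{k\in S_i}e_k^+\leq-\frac{\bar w_i}{2\nu}\,e\sum_{k\in S_i}e_k^+\leq-\frac{\bar w_i}{2\nu}R.
\]
Hence $\dot V\leq \bar w_iR\,(\nu^2-H)/(2\nu)<0$, as claimed.

\medskip\noindent\emph{Step 2: a neighborhood of $C$.} Take a compact semialgebraic neighborhood of $C$ in $X$ that contains no other equilibrium. Let $W$ be the set of its points with $0<V<c$, and let
\[
M=(W\cap X^\circ)\setminus Z.
\]
For small $c$, the set $W\cup C$ is open in $X$, and two further properties hold.

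First, $V$ has no critical point in $W\cap X^\circ$, and neither does its restriction to any of the subspaces making up $Z$. This is because a $C^1$ semialgebraic function has finitely many critical values.

Second, there are a compact polyhedron $L$, a subpolyhedron $L_0$, and a homeomorphism
\begin{equation}\label{eq:hardt}
(W,\;W\setminus M)\cong(L,L_0)\times(0,c)
\end{equation}
under which $V$ is the last coordinate. This follows from Hardt's theorem: a continuous semialgebraic function is a trivial fibration, compatibly with a given semialgebraic subset, over each interval complementary to some finite set \citep[Sections 9.2 and 9.3]{BCR1998}.

By \eqref{eq:hardt}, each point of $W$ lies on a curve that accumulates at $C$. So $W\cup C$ is connected, and so is its intersection with the interior of the convex set $X$. We obtain $M$ from this intersection by removing $Z$ and the sets $\{\omega^i=0\}$. These lie in finitely many affine subspaces of codimension at least two, because $r_i\geq2$. Thus $M$ is connected. By \eqref{eq:hardt}, so is $M\cap\{c_1<V<c_2\}$ whenever $0<c_1<c_2<c$.

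\medskip\noindent\emph{Step 3: a stable dynamic $g$ and a myopic dynamic $h$.} We first define both near each point $z\in W$.
\begin{enumerate}
\item[(i)] If $z\notin X^\circ$, take $g=h=b$ on a neighborhood where $\dot V<0$.
\item[(ii)] If $z\in X^\circ\cap Z$, then $dV$ does not vanish on $N_z$, by Step 2 and Lemma \ref{lem:bracket}. Adding a suitable neutral vector to $b(z)$ gives a vector with positive gains along which $V$ decreases. Take $g=h$ equal to this constant vector, on a neighborhood in $X^\circ$ where these inequalities persist.
\item[(iii)] If $z\in M$, take $h=b$ and take $g$ equal to the constant vector $-\nabla V(z)$, on a neighborhood in $M$ where $dV(g)<0$.
\end{enumerate}
Combine these choices with a locally finite smooth partition of unity on $W$ with compact supports. Multiply its members by positive constants so small that both sums converge in every $C^k$ norm on $X$. This gives smooth dynamics $g$ and $h$ that vanish outside $W$. They agree on a neighborhood of $W\setminus M$ in $W$, and $h$ is strict on $W$. Along $g$, the upper right derivative of $V$ is negative throughout $W$. So $V$ strictly decreases there, and $C$ is asymptotically stable under $g$. By Lemma \ref{lem:index},
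\begin{equation}\label{eq:equal}
\ind(h,C)=\ind(C)=\chi(C)=\ind(g,C).
\end{equation}

\medskip\noindent\emph{Step 4: a homotopy from $h$ to $g$.} Fix $0<c_1<c_2<c$. On $W\cup C$, let $u$ equal $h$ where $V\leq c_1$ and $g$ where $V\geq c_2$, and interpolate linearly in $V$ in between. The total fixed point index of $z\mapsto z+\epsilon u(z)$ on the part where $V\leq c_2$ is $\ind(g,C)$, and $C$ contributes $\ind(h,C)$. The other zeros of $u$ form a compact subset of the connected open set $M'=M\cap\{c_1<V<c_2\}$. By \eqref{eq:equal}, their total degree is zero. We can therefore change $u$ on a compact subset of $M'$ so that it has no zero in $W$.\footnote{Perturb $u$ to have finitely many zeros in $M'$, and enclose them in an embedded ball in $M'$. On the boundary of the ball $u/|u|$ has degree zero. By Hopf's theorem it extends to a map of the ball into the sphere.}

Use \eqref{eq:hardt} to write $W\times[0,1]=L\times\Pi$, where $\Pi=(0,c)\times[0,1]$. Let $\Pi_0$ consist of the bottom and top sides of $\Pi$ and the segment from $(c_1,0)$ to $(c_2,1)$. On $(L\times\Pi_0)\cup(L_0\times\Pi)$ define $v_s(z)$ to be $h(z)$ over the bottom, $g(z)$ over the top, $u(z)$ over the segment, and $h(z)$ on $L_0\times\Pi$. These definitions agree where they overlap, and none is zero. Since $\Pi_0$ is a deformation retract of $\Pi$ and $(L,L_0)$ is a polyhedral pair, $L\times\Pi$ retracts onto this union. Composing with the retraction gives a homotopy $v_s$ of nowhere zero vector fields on $W$, with $v_0=h$, $v_1=g$, and $v_s=h$ on $W\setminus M$.

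On a neighborhood of $W\setminus M$ we have $g=h$ and $|v_s-h|<|h|$ for all $s$. Multiply $v_s-h$ by a continuous function with values in $[0,1]$ that is 1 outside this neighborhood and 0 on a smaller one. The homotopy keeps its properties, and now $v_s=h$ outside a set $F\subset M$ that is closed in $W$.

\medskip\noindent\emph{Step 5: the change of coordinates.} A homotopy in the base of a fiber bundle can be lifted so that the lift is stationary wherever the homotopy is \citep[Section 11]{Steenrod1951}. This gives rotations $\Theta_s(z)$, continuous in $(s,z)$, that carry $v_s/|v_s|$ to $h/|h|$ and equal the identity when $s=0$ or $z\notin F$. Put $\Omega_s=\omega\,\Theta_s$ on $M$. Then
\[
\Omega_1(g)=\frac{|g|}{|h|}\,\omega(h)
\]
has positive entries. Apply Proposition \ref{prop:flex} with a set $U$ whose closure in $W$ lies in $M$. Take $\epsilon(z)$ less than half the distance from $z$ to $\R^d\setminus M$, and so small that $(\phi^*\omega)(g)$ has positive entries on $M$. Extended by the identity, $\phi$ is a homeomorphism of $X$ that fixes $C$ and restricts to a diffeomorphism of $W$.

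Let $f$ be the image of $g$ under $\phi$ on $W$. By \eqref{eq:pullback}, $f$ is strict on $M$. Near $W\setminus M$ we have $f=g=h$, so $f$ is strict there too and does not point out of $X$. As in Step 3, multiply $f$ by a positive function on $W$ so that it extends by zero to a smooth dynamic on $X$. The continuous function $V\circ\phi^{-1}$ is zero on $C$. It is positive on $W$ and strictly decreases along the trajectories of $f$ there. Hence $C$ is asymptotically stable under $f$.

Finally, do this for every component with $\ind(C)=\chi(C)$, using disjoint neighborhoods $W\cup C$, and add the resulting dynamics. Add also $\rho b$, where $\rho\geq0$ is smooth, zero near these components, and positive outside their neighborhoods. The sum is smooth and strict everywhere, and each of these components is asymptotically stable under it. \qed

\section{Proof of Proposition \ref{prop:flex}}\label{sec:flex}

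We will change $\omega$ by one term of the form $a\,d\ell$ at a time, where $a$ takes values in $\R^p$ and $\ell$ is a function. The function $\ell$ sets the phase of an oscillation that stays within its level sets.

\subsection{Choosing the phase}

Call a smooth function $\ell$ a \emph{phase} at $z$ if $d\ell_z$ does not vanish on $N_z$. Then $E=N\cap\ker d\ell$ has constant dimension near $z$. Call the phase \emph{good} at $z$ if the sections of $E$ and their iterated brackets span $\ker d\ell_z$.

\begin{lemma}\label{lem:phase}
If $\ell$ is a phase at each point of a compact set $Q\subset M$, then there are polynomials $P$, of bounded degree and with arbitrarily small coefficients, such that $\ell+P$ is a good phase at each point of $Q$.
\end{lemma}

\begin{proof}
We first prove a claim: \emph{if a polynomial $\ell_0$ is a phase at $z\in M$ and $k\geq1$, then some analytic function with the same Taylor polynomial of order $k$ at $z$ is good at $z$.} We may assume $\ell_0(z)=0$.

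Let $\xi_1,\ldots,\xi_{d-p}$ be analytic vector fields that form a basis of $N$ near $z$. A control $u\in L^1([0,1],\R^{d-p})$ defines a curve by $\dot\gamma=\sum_ju_j\xi_j(\gamma)$ and $\gamma(0)=z$. We consider the open set of controls whose curve stays in the domain of the basis. Put $J(t)=\sum_ju_j(t)D\xi_j(\gamma(t))$. Call $u$ \emph{singular} if there is a nonzero row vector $\theta(t)$ with
\begin{equation}\label{eq:singular}
\dot\theta+\theta J=0,\qquad \theta(t)\text{ vanishes on }N_{\gamma(t)}\text{ for all }t.
\end{equation}
Singular controls form a relatively closed set, since the solutions depend continuously on $u$ and $\theta(0)$. By the bracket condition, some map
\[
(t_1,\ldots,t_d)\mapsto\exp(t_d\xi_{j_d})\circ\cdots\circ\exp(t_1\xi_{j_1})(z)
\]
has rank $d$ at some small positive times \citep{Krener1974}; here $\exp$ denotes the flow. The corresponding piecewise constant control is not singular, because $\theta(1)$ would annihilate all $d$ partial derivatives.

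Take an analytic curve from $z$, with nonzero velocity, that is tangent to $N\cap\ker d\ell_0$. Polynomial controls that agree with its control to order $k$ at $t=0$ are dense in $L^1$, so one of them is not singular. Fix that control and its curve $\gamma$. Then $\dot\gamma(0)\neq0$ and $\ell_0(\gamma(t))=O(t^{k+1})$. By analytic continuation, \eqref{eq:singular} has no nonzero solution on any interval $[0,t_0]$.

Choose analytic coordinates $(t,w)$ near $z$ in which $\gamma(t)=(t,0)$. Put $\tilde\ell(t,w)=\ell_0(t,w)-\ell_0(t,0)$. Since $\dim N_z\geq3$, there is a linear function $\zeta(w)$ such that the restrictions of $d\tilde\ell$ and $d\zeta$ to $N$ are independent along some arc $\gamma([0,t_0])$. For $q=1,2,\ldots$ let
\[
\ell_q=\tilde\ell+t^k\sin(qt)\,\zeta(w).
\]
Each $\ell_q$ has the required Taylor polynomial, vanishes on the arc, and is a phase along it.

Suppose that $\ell_q$ is not good at $z$. Let $Y$ be an analytic section of $E=N\cap\ker d\ell_q$ that extends $\dot\gamma$ near the arc. Some covector $\eta(0)$, independent of $d\ell_q$, annihilates all sections of $E$ and their brackets at $z$. Extend it along $\gamma$ by $\dot\eta+\eta\,DY=0$. For any vector field $Y'$ we have $\frac{d}{dt}\eta(Y')=\eta([Y,Y'])$. So by analyticity $\eta$ annihilates $E$ along the whole arc. Hence $\theta_q=\eta+\mu\,d\ell_q$ annihilates $N$ for a suitable function $\mu(t)$, and we may normalize $|\theta_q(0)|=1$. The covector $d\ell_q$ solves the same equation as $\eta$, since $d\ell_q(Y)=0$. Also $\theta_qDY=\theta_qJ$, since $\theta_q$ annihilates every $\xi_j$. With $\sigma_q=\dot\mu$ we obtain
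\begin{equation}\label{eq:forced}
\dot\theta_q+\theta_qJ=\sigma_q\,\big(d\tilde\ell+t^k\sin(qt)\,d\zeta\big).
\end{equation}

Apply \eqref{eq:forced} to each $\xi_j$ and use $\dot\theta_q\xi_j=-\theta_q(D\xi_j)\dot\gamma$. This shows that $\sigma_q(t)$ and $\sigma_q(t)t^k\sin(qt)$ are both linear functions of $\theta_q(t)$, with continuous coefficients that do not depend on $q$. If no $\ell_q$ is good, then by Gronwall's inequality the $\theta_q$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\theta_q$, $\sigma_q$ and $\sigma_qt^k\sin(qt)$ then all converge uniformly. The last two can both do so only if $\sigma_q\to0$. The limit of $\theta_q$ is thus a nonzero solution of \eqref{eq:singular} on $[0,t_0]$. This contradiction proves the claim.

The rest is a dimension count in the manner of \citet{Tougeron1972}. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$. Cramer's rule gives vector fields that span $E$ wherever $\ell$ is a phase, and whose entries are minors of the matrix formed by $\omega$ and $d\ell$. Their brackets of length at most $k$ depend polynomially on $z$ and on the Taylor polynomial of order $k$ of $\ell$ at $z$. Let $\mathcal A_k\subset\R^d\times\mathcal P_k$ be the algebraic set on which these brackets span fewer than $d-1$ dimensions. Let $\Sigma_k$ be the Zariski closure of the points of $\mathcal A_k$ that represent phases at points of $M$.

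Each irreducible component of $\Sigma_k$ contains such a point. By the claim, for large $k'$ the preimage of that component in $\R^d\times\mathcal P_{k'}$ is not contained in $\mathcal A_{k'}$. This preimage is irreducible, so its intersection with $\mathcal A_{k'}$ has smaller dimension. These intersections cover $\Sigma_{k'}$, which therefore has larger codimension than $\Sigma_k$. Repeating, we find a $k$ for which $\Sigma_k$ is empty or has codimension greater than $d$.

Send $(z,P)$ to $z$ together with the Taylor polynomial of $\ell+P$ at $z$. For $z$ near $Q$ and $P\in\mathcal P_k$, this is a diffeomorphism onto an open set. So the preimage of $\Sigma_k$ is a finite union of manifolds of dimension less than $\dim\mathcal P_k$, and its projection to $\mathcal P_k$ has measure zero. Any small $P$ outside this projection will do.
\end{proof}

\subsection{The case of one term}

\begin{lemma}\label{lem:one}
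Let $\eta=\phi_0^*\omega$ for a smooth diffeomorphism $\phi_0$ of $M$. Let $\mathcal B$ be an open ball with closure in $M$, and let $a:M\to\R^p$ be continuous with support in $\mathcal B$. Let $\ell$ be a linear function such that $d\ell$ is independent of the rows of $\eta$ on the closure of $\mathcal B$. Then for every $\epsilon>0$ there is a smooth diffeomorphism $\psi$ of $M$, equal to the identity outside $\mathcal B$, with $|\psi(z)-z|<\epsilon$ and $|\psi^*\eta-\eta-a\,d\ell|<\epsilon$ everywhere.
\end{lemma}

\begin{proof}
By approximation we may take $a$ to be smooth. Apply Lemma \ref{lem:phase} to $\ell\circ\phi_0^{-1}$, and replace $\ell$ by $\ell+P\circ\phi_0$. This changes $a\,d\ell$ as little as we like. Now the sections of $E=\ker\eta\cap\ker d\ell$ and their brackets span $\ker d\ell$ on $\mathcal B$.

Choose finitely many sections $Y_j$ of $E$, with compact support in $\mathcal B$, that span $E$ near $\supp a$. Fix $\delta>0$ and consider all compositions
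\[
\Phi=\exp(t_kY_{j_k})\circ\cdots\circ\exp(t_1Y_{j_1}),\qquad \sum_i|t_i|<\delta.
\]
They preserve $\ell$, and they tend to the identity in $C^1$, uniformly, as $\delta\to0$. For $z\in\supp a$ the vectors $D\Phi(z)^{-1}Y_j(\Phi(z))$ span $\ker d\ell_z$, because their mixed derivatives at $t_1=\cdots=t_k=0$ are the iterated brackets. By compactness, finitely many $\Phi$ suffice for all $z\in\supp a$.

Travel from the identity to each of these $\Phi$ along its defining flows and then back, slowing to a stop at every switch. This gives a smooth family of diffeomorphisms $\Psi_s$, of period 1 in $s$, with
\begin{equation}\label{eq:neutral}
\partial_s\Psi_s(z)\in E_{\Psi_s(z)}\qquad(z\in\mathcal B).
\end{equation}
The spaces $E_s(z)=\ker(\Psi_s^*\eta)_z\cap\ker d\ell_z$ span $\ker d\ell_z$ for $z$ near $\supp a$. Let $\pi_s(z)$ be the orthogonal projection onto $E_s(z)$. Then $\Gamma(z)=\int_0^1\pi_s(z)\,ds$ is positive definite on $\ker d\ell_z$ for these $z$.

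The map $\Psi_s^*\eta$ sends $\ker d\ell$ onto $\R^p$. Let $u_s(z)\in\ker d\ell_z$ be the shortest vector that it sends to $a(z)$. Define
\[
\tilde u_s=u_s-\pi_s\Gamma^{-1}\int_0^1u_{s'}\,ds',\qquad K_s=\int_0^s\tilde u_{s'}\,ds',
\]
both extended by zero outside $\supp a$. The mean of $\tilde u_s$ is zero, so $K_s$ is a smooth family of vector fields of period 1. It satisfies $d\ell(K_s)=0$ and $(\Psi_s^*\eta)(\partial_sK_s)=a$.

For small $t>0$ put
\[
\Lambda_s=\Psi_s\circ\exp(tK_s),\qquad \psi(z)=\Lambda_{\ell(z)/t}(z).
\]
Every $\Lambda_s$ preserves $\ell$, so $\psi$ is a diffeomorphism, with inverse $z\mapsto\Lambda_{\ell(z)/t}^{-1}(z)$. At $s=\ell(z)/t$ the chain rule gives
\[
(\psi^*\eta)_z=(\Lambda_s^*\eta)_z+\frac1t\,\eta_{\Lambda_s(z)}\big(\partial_s\Lambda_s(z)\big)\,d\ell_z.
\]
The derivative $\partial_s\Lambda_s$ is a sum of two terms. By \eqref{eq:neutral}, $\eta$ annihilates the term that comes from $\partial_s\Psi_s$. The other term is $t\,D\Psi_s\,\partial_sK_s+O(t^2)$. Hence
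\[
\psi^*\eta=\Psi_s^*\eta+a\,d\ell+O(t),
\]
uniformly in $z$. Choosing first $\delta$ and then $t$ small enough proves the lemma.
\end{proof}

\subsection{The general case}

We first construct a sequence $\eta_0=\omega$, $\eta_k=\eta_{k-1}+a_k\,d\ell_k$, that near each point is eventually equal to $\Omega_1$. Each $a_k$ will be continuous and supported in an open ball $\mathcal B_k$. The balls will be locally finite in $M$, with closures in $U$. Each $\ell_k$ will be linear, and $d\ell_k$ together with the rows of $\eta_{k-1}$ will be linearly independent on the closure of $\mathcal B_k$. We use the Euclidean norm on matrices.

Take a locally finite partition of unity $\rho_1,\rho_2,\ldots$ on $M$ with compact supports, and put $s_0=0$ and $s_j=\rho_1+\cdots+\rho_j$. Stage $j$ passes from $\Omega_{s_{j-1}(z)}(z)$ to $\Omega_{s_j(z)}(z)$ along the given homotopy. It changes nothing outside the compact set $Q_j=F\cap\supp\rho_j$, and over $Q_j$ it stays in a compact set $\mathcal K$ of matrices of rank $p$. Since $p<d$, compactness gives a $\delta>0$ with the following property. Each matrix in $\mathcal K$ has an orthonormal basis of covectors, any one of which, appended as a row to any matrix within $2\delta$ of it, gives rank $p+1$.

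Divide stage $j$ into finitely many moves $\eta\to\tilde\eta$ with $|\tilde\eta-\eta|<\delta$. For each move, cover $Q_j$ by finitely many balls that are centered in $Q_j$, have radius less than $1/j$, and have closures in $U$ on which $\eta$ varies by less than $\delta$. Split $\tilde\eta-\eta$ among these balls by a partition of unity. Expand each piece in the basis belonging to the value of $\eta$ at the center of its ball, and add the resulting terms one at a time. Every partial sum is within $\delta$ of $\eta$, so the required independence holds. Listing all the terms in order gives the sequence.

By local finiteness we can decrease the function $\epsilon$ so that this independence survives any change of $\eta_{k-1}(z)$ by at most $\epsilon(z)$. We also make $\epsilon(z)$ less than half the distance from $z$ to $\R^d\setminus M$. Let $\phi_0$ be the identity. Lemma \ref{lem:one} gives, inductively, diffeomorphisms $\phi_k=\phi_{k-1}\circ\psi_k$, with $\psi_k$ equal to the identity outside $\mathcal B_k$, such that
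\[
|\phi_k-\phi_{k-1}|<2^{-k-1}\epsilon,\qquad |\phi_k^*\omega-\phi_{k-1}^*\omega-a_k\,d\ell_k|<2^{-k-1}\epsilon.
\]
The lemma applies at step $k$ because $|\phi_{k-1}^*\omega-\eta_{k-1}|<\epsilon$.

Near each point the sequence $\phi_k$ is eventually constant. Its limit $\phi$ is therefore an injective local diffeomorphism of $M$ into $M$, equal to the identity outside $U$, that satisfies both required estimates. Extended by the identity, $\phi$ is a continuous map of $\R^d$ that is the identity outside a bounded set. Such a map is onto, so $\phi(M)=M$. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:tree}]
The same linear map sends player 1's terminal payoffs to $\bar A$ and player 2's to $\bar B$. The probability of a terminal node is a linear function of $x$ times a linear function of $y$. So the range of this map is spanned by forms of rank one. It contains a form of rank at least two, so its dimension is at least two. Hence, outside a proper algebraic set of payoffs, $\bar A$ and $\bar B$ are independent and have rank at least two. Theorem \ref{thm:main}(a) then applies.

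For almost all payoffs there are finitely many equilibrium outcome distributions \citep{KW1982,KM1986}, so the outcome is constant on each component. Let $(x,y)$ and $(\tilde x,\tilde y)$ be equilibria with the same outcome. By perfect recall, the outcome determines behavior at every information set that it reaches. So $(x,\tilde y)$ and $(\tilde x,y)$ also have this outcome, and are therefore equilibria. By bilinearity, the equilibria with a given outcome form a convex set. These sets are thus the components, and each has Euler characteristic 1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dominated}]
Adding strictly dominated strategies changes neither the components nor their indices \citep{Ritzberger1994,GLP2023}. The new payoffs that make the added strategies strictly dominated form a nonempty open set. Restrict $\bar A$ and $\bar B$ to one old and the two new strategies of each player. For almost all new payoffs, the resulting 2-by-2 matrices are invertible and not proportional. The enlarged game has at least eight strategies in total, so Theorem \ref{thm:main}(a) applies.
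\end{proof}

\end{document}
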